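\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,nicefrac}

\newcommand{\half}{\nicefrac{1}{2}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\hK}{\hat{K}}
\newcommand{\sn}{{\sim}}
\newcommand{\inc}{{\bullet}}
\newcommand{\con}{{\circ}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Coin}{\mathsf{Coin}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\Ev}{\mathsf{Ev}}
\newcommand{\Push}{\mathsf{Push}}
\newcommand{\Pop}{\mathsf{Pop}}
\newcommand{\Hide}{\mathsf{Hide}}
\newcommand{\Show}{\mathsf{Show}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{When Finitely Many Actions Suffice:\\ A Dichotomy for Paraconsistent Action Model Logic}
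\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The paraconsistent logic AMLFI1 has infinitely many actions, none of which changes facts. We determine when finitely many of them generate all the others by sequential composition, up to bisimilarity. The setting is S5, with finitely many atoms, a finite set of at least two agents, and a formula that is common knowledge in the initial model. A finite repertoire exists if and only if, in the models of that formula, mutual knowledge of some fixed order of the values of all atoms implies common knowledge of them. This condition is decidable. If it holds, sequences of multi-pointed actions of polynomial length suffice. If it fails, no bound on the number of events per action suffices, whatever the preconditions. In particular, classical action model logic has no finite repertoire, but one exists as soon as a single agent also considers a contradictory world possible.
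\end{abstract}

\section{Introduction}

How many kinds of communication does a logic of information change need? Ongaratto and van Ditmarsch \cite{OD} extend the three-valued paraconsistent logic LFI1 \cite{CMA} with the action models of \cite{BMS}. Their logic AMLFI1 has a modality for every finite pointed action model, so its signature is infinite. Its examples use very little of this. They execute actions with one or two events, in models that contain a contradictory world from the outset. In their discussion of belief revision, the authors also suggest that paraconsistency makes for more economical encodings than its classical alternatives.

We study one exact sense of economy. A set of actions is a \emph{repertoire} if every action has the same effect as some sequence of its members. The sequence must work uniformly in all initial models under consideration, and it may use neither factual change nor additional atoms. As in the database reading of LFI1, the initial models are specified by an integrity constraint, that is, a formula that holds in all their worlds. Which constraints admit a finite repertoire?

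Decompositions of actions have been studied in the classical setting. Baltag and Moss \cite{BM} obtain logics by fixing a finite signature of action types and leaving the preconditions free. Van Ditmarsch and Kooi \cite{DK} decompose every update into updates that assign to one atom at a time, without bounding the size of these updates. French, Hales and Tay \cite{FHT} match every action model up to a given modal depth, using nested learning operators as well as composition and choice. Van Benthem, van Eijck, Gattinger and Su \cite{BEGS} represent S5 action models by observations of fresh atoms, whose number grows with the action. None of these results bounds the actions while keeping the vocabulary fixed and the effect exact. We know of no published answer to our question, even for classical logic without constraints.

\paragraph*{Our contributions.}
We answer the question for every constraint, over S5 models with finitely many atoms and at least two agents (Theorem~\ref{main}). Call a constraint \emph{bounded} if, in its models, mutual knowledge of some fixed order of the values of all atoms implies common knowledge of them.
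\begin{itemize}
\item A bounded constraint has a finite repertoire of pointed actions. With multi-pointed actions, the sequences can be taken of polynomial length.
\item An unbounded constraint has no repertoire with a bounded number of events per action, even if arbitrary preconditions are allowed.
\item Boundedness is decidable in exponential time.
\end{itemize}
The constraint that all atoms are consistent is unbounded. The constraint that one agent does not know whether a given atom is consistent is bounded. Hence a provisional contradiction, which is never actual and is discarded at the end, makes a finite repertoire possible where classically there is none (Corollary~\ref{economy}).

\paragraph*{Overview of the paper.}
Section~\ref{s2} recalls the semantics and states the dichotomy. Section~\ref{s3} treats unbounded constraints and Section~\ref{s4} bounded ones. Section~\ref{s5} draws the consequences for AMLFI1 and for classical action model logic.

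\section{Action models and repertoires}\label{s2}

\subsection{Preliminaries}

Fix a finite non-empty set $P$ of atoms and a set $N=\{1,\dots,n\}$ of agents, where $n\geq2$.

\begin{definition}[Language and models]
Formulas are given by
\[\alpha::=p\mid\neg\alpha\mid\inc\alpha\mid(\alpha\land\alpha)\mid K_i\alpha.\]
A \emph{model} has a set of worlds, an equivalence relation $\sim_i$ for each agent, and a valuation $P\to\{0,\half,1\}$ at each world. Negation sends the value $x$ to $1-x$, and conjunction is minimum. The value of $\inc\alpha$ is $1$ if $\alpha$ has value $\half$, and $0$ otherwise. The value of $K_i\alpha$ is the least value of $\alpha$ in the current $i$-class. A formula \emph{holds} if its value is $\half$ or $1$. A \emph{state} is a model with a distinguished world.
\end{definition}

As in \cite{OD}, we put $\con\alpha:=\neg\inc\alpha$, $\sn\alpha:=\neg\alpha\land\con\alpha$ and $\alpha\to\beta:=\sn\alpha\lor\beta$, with the usual $\lor$, $\bot$, $\top$ and $\hK_i$. We also write $\Box\alpha:=\bigwedge_iK_i\alpha$ and $\Diamond\alpha:=\bigvee_i\hK_i\alpha$. A formula is \emph{two-valued} if it never takes the value $\half$. On such formulas $\neg$, $\land$ and $K_i$ behave classically. The formulas $\sn\alpha$, $\inc\alpha$ and $\alpha\land\con\alpha$ are two-valued, and say that $\alpha$ has value $0$, $\half$ and $1$. So each valuation $u$ is described by a two-valued formula $\chi_u$.

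A \emph{path} is a sequence of steps, each along some $\sim_i$. A step may be stationary. Bisimulations are defined as usual, with related worlds having the same valuation. A \emph{bounded morphism} is a function whose graph is a bisimulation.

\begin{definition}[Actions]
An \emph{action} $U$ consists of a finite set $E$ of events, an equivalence relation $\sim_i$ on $E$ for each agent, a formula $\pre(e)$ for each event, and a non-empty set of designated events. It is \emph{pointed} if just one event is designated. Its size $|U|$ is the total length of its preconditions.

The model $M\otimes U$ consists of the pairs $(w,e)$ such that $\pre(e)$ holds at $w$. Relations are defined coordinatewise, and $(w,e)$ has the valuation of $w$. The \emph{outcomes} of $U$ at $(M,w)$ are the states $(M\otimes U,(w,e))$ with $e$ designated. Outcomes of a sequence $V_1;\dots;V_h$ are obtained by iteration.
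\end{definition}

\begin{definition}[Equivalence]
Two sequences are \emph{equivalent} at a state if every outcome of either is bisimilar to an outcome of the other. We write $\approx$ for equivalence at all states, and $\mathsf{id}$ for the empty sequence.
\end{definition}

Bisimilar states give every formula the same value, and so have the same outcomes up to bisimilarity. We may therefore replace part of a sequence by an equivalent part, and restrict a state to its connected component.

We use one construction on events twice. Put $i'=2$ if $i=1$, and $i'=1$ otherwise. To \emph{attach a tail of length $\ell$} to an $i$-class $X$ is to add new events $t_1,\dots,t_\ell$, put $t_1$ into $X$, and link $t_1\sim_{i'}t_2\sim_it_3\sim_{i'}\cdots$. All other classes of the new events are singletons.

\subsection{The dichotomy}

\begin{definition}[Bounded constraint]
The \emph{depth} of a world is the length of a shortest path from it to a world with a different valuation of $P$, or $\infty$ if there is no such path. A \emph{$\gamma$-model} is a model in which the formula $\gamma$ holds everywhere. We call $\gamma$ \emph{bounded} if there is an $r$ such that every world of every $\gamma$-model has depth at most $r$ or depth $\infty$.
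\end{definition}

A world with valuation $u$ has depth greater than $r$ iff $\Box^r\chi_u$ holds there. It has depth $\infty$ iff $\chi_u$ is common knowledge there. This gives the reading of boundedness used in the introduction.

\begin{theorem}[Dichotomy]\label{main}
Let $P$ be finite and non-empty and let $n\geq2$. For every formula $\gamma$ the following are equivalent.
\begin{enumerate}
\item $\gamma$ is bounded.
\item There are a finite set of actions and a polynomial $f$ such that every action $U$ is equivalent on $\gamma$-models to a sequence of at most $f(|U|)$ members of the set.
\item There is a finite set of pointed actions such that every pointed action is equivalent on $\gamma$-models to a sequence of its members.
\item There is a $k$ such that every pointed action is equivalent on finite $\gamma$-models to a sequence of actions with at most $k$ events each.
\end{enumerate}
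Whether they hold is decidable in time exponential in $|\gamma|+|P|$.
\end{theorem}

Only the initial model is required to satisfy $\gamma$. Each of (2) and (3) clearly implies (4). Section~\ref{s3} proves decidability and that (4) implies (1). Section~\ref{s4} proves that (1) implies (2) and (3).

\subsection{Example}

\begin{example}\label{ex}
Anne, agent $1$, does not know whether her sources agree about $p$. The constraint is $\hK_1\inc p\land\hK_1\con p$. Every world of its models has depth $1$, so it is bounded.

The constraints $\top$ and $\bigwedge_{p\in P}\con p$ are unbounded. Take a chain $w_0\sim_1w_1\sim_2w_2\sim_1\cdots w_L$ in which all atoms are false at $w_0$ and true elsewhere. Then $w_L$ has depth $L$. Such chains are familiar from the coordinated attack problem \cite{HM}.
\end{example}

\section{Unbounded constraints}\label{s3}

\subsection{Deciding boundedness}

We use type elimination in the style of Pratt \cite{Pratt}. Let $\Phi$ consist of the atoms and the subformulas of $\gamma$. A \emph{type} is a map $t:\Phi\to\{0,\half,1\}$ that respects the truth tables, has $t(\gamma)\geq\half$, and has $t(K_i\alpha)\leq t(\alpha)$ for all $K_i\alpha\in\Phi$. Put $t\sim_it'$ if $t$ and $t'$ agree on all formulas $K_i\alpha\in\Phi$. In that case $t'(\alpha)\geq t(K_i\alpha)$.

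A set $H$ of types is \emph{saturated} if for all $t\in H$ and $K_i\alpha\in\Phi$ there is a witness $t'\in H$ with $t'\sim_it$ and $t'(\alpha)=t(K_i\alpha)$. Unions of saturated sets are saturated, so there is a largest one, $G$. The types realized in a $\gamma$-model form a saturated set, and $i$-related worlds have $i$-related types.

\begin{definition}[Seed]
A \emph{seed} is a pair $(H,t)$, where $H$ is a saturated set whose members all have the same valuation $u$, and $t\in H$ is joined by a path in $G$ to a type with another valuation.

Given a seed and $L\geq1$, the model $M_L$ has the worlds $(G\times\{0\})\cup(H\times\{1,\dots,L\})$. The second coordinate is the \emph{level}. Levels are linked by $0\sim_11\sim_22\sim_1\cdots$, and the other agents distinguish all levels. Worlds are related coordinatewise and have the valuation of their first coordinate.
\end{definition}

\begin{lemma}\label{seed}
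Each $M_L$ is a finite $\gamma$-model. The formula $\gamma$ is unbounded iff there is a seed, and this is decidable in time exponential in $|\gamma|+|P|$.
\end{lemma}

\begin{proof}
By induction, every $\alpha\in\Phi$ has value $t'(\alpha)$ at $(t',l)$. For $K_i\alpha$, all worlds in the $i$-class give $\alpha$ at least the value $t'(K_i\alpha)$, and there is a witness on level $l$ because $G$ and $H$ are saturated. So $M_L$ is a $\gamma$-model. The depth of $(t,L)$ is finite and at least $L$. Hence a seed makes $\gamma$ unbounded.

Conversely, let $w$ be a world of a $\gamma$-model whose depth is finite and greater than $|G|$. Let $H_s$ be the set of types realized within $s$ steps of $w$. These sets increase, so $H_s=H_{s+1}$ for some $s<|G|$. Then $H_s$ is saturated, and its members have the valuation of $w$. Together with the type of $w$ it forms a seed.

There are at most $3^{|\Phi|}$ types. We compute $G$ by repeatedly deleting types that lack a witness. In the same way we compute, for each $u$, the largest saturated set of types with valuation $u$. It remains to test reachability in $G$.
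\end{proof}

\subsection{Small actions do not suffice}

Far from any change of valuation, preconditions cannot tell worlds apart. A sequence of small actions there multiplies the model by a frame whose components have small diameter, however long the sequence is. We construct an action that creates a large ring of pairwise non-bisimilar worlds, at any distance from the change of valuation. The proof that they are non-bisimilar adapts the robber's strategy on a cycle in the pursuit game of \cite{NW}.

\begin{theorem}\label{negative}
Let $\gamma$ be unbounded and $k\geq1$. There is a pointed action $U$ with the following property. For every sequence $V$ of actions with at most $k$ events each, there is a world of a finite $\gamma$-model at which $U$ has an outcome that is not bisimilar to any outcome of $V$.
\end{theorem}

\begin{proof}
Take a seed $(H,t)$ with valuation $u$, and write $\chi$ for $\chi_u$. Choose a shortest path in $G$ from $t$ to a type with another valuation, and let $j$ be the agent of its last step. Put
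\[\Delta=nk+|G|,\qquad J=n\Delta+2,\qquad m=4J.\]
The action $U$ has the \emph{ring events} $\mathbb Z_m\times\{0,1\}$, each with precondition $\chi$. Agent $i$ partitions them into the classes
\[X_{i,x}=\{(x,0),(x+i,1)\}\qquad(x\in\mathbb Z_m).\]
For $x=0,\dots,m-1$, attach to $X_{j,x}$ a tail of length $x+1$ whose events have precondition $\neg\chi\land\hK_j\chi$. Designate $(0,0)$. Note that the $\chi$-worlds of $M_L\otimes U$ are exactly those with a ring event.

\medskip\noindent\textbf{Step 1: bisimilarity determines the ring event.}
Let $w^*=(t,L)$. We claim that if $(w^*,e)$ and $(w',e')$ are bisimilar in $M_L\otimes U$, then $e=e'$. For a $\chi$-world $w$ of $M_L$, let $C(w,i)$ be the statement that $e\sim_ie'$ whenever $(w,e)$ and $(w',e')$ are bisimilar.

First, $C(w,j)$ holds if $w\sim_jv$ for some $\neg\chi$-world $v$. A world whose event is the $s$th of a tail is at distance exactly $s$ from the nearest $\chi$-world. A path through $\neg\chi$-worlds stays in one tail, and can reach the end of that tail. So the length of the tail is the greatest distance to $\chi$ attained along such paths, which is invariant under bisimulation. Now $(w,e)$ has a $j$-neighbour over $v$ in the tail attached to the $j$-class of $e$. It must be matched by a $\neg\chi$-world that is a $j$-neighbour of $(w',e')$, and hence lies in the tail attached to the $j$-class of $e'$. Distinct tails have distinct lengths, so $e\sim_je'$.

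Second, let $i\neq a$ be agents and let $v\sim_iw$ be $\chi$-worlds. Then $C(w,a)$ implies $C(v,i)$. Indeed, suppose that $(v,e)$ and $(v',e')$ are bisimilar, with $e\in X_{i,x}$ and $e'\in X_{i,y}$. For each of the two ring events $e_1\in X_{i,x}$, the world $(w,e_1)$ is bisimilar to a world with a ring event in $X_{i,y}$. By $C(w,a)$, the $a$-class of $e_1$ meets $X_{i,y}$. For $e_1=(x,0)$ this gives $y\in\{x,x+a-i\}$. For $e_1=(x+i,1)$ it gives $y\in\{x,x-a+i\}$. As $0<2|a-i|<m$, we obtain $y=x$.

Taking $v=w$ shows that if $C(w,a)$ holds for one agent, it holds for all. The second observation then propagates this along any path of $\chi$-worlds. By the choice of $j$, such a path joins $w^*$ to a world covered by the first observation. So $C(w^*,1)$ and $C(w^*,2)$ hold. Ring events that are related for both agents $1$ and $2$ are equal, which proves the claim.

\medskip\noindent\textbf{Step 2: small actions create short paths.}
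Let $V=V_1;\dots;V_h$, and let $D$ bound the modal depth of its preconditions. Put $L=D+2J+\Delta+1$. Let $E_s$ be the set of events of $V_s$ whose precondition holds in the one-world model with valuation $u$.

Actions do not change valuations. So at every stage of executing $V$ in $M_L$, all worlds within $D$ steps of a world of level $l>D$ have valuation $u$. The worlds of $M_L\otimes V$ of level $l>D$ are therefore exactly the tuples
\[((t',l),e_1,\dots,e_h)\qquad\text{with } t'\in H \text{ and each } e_s\in E_s.\]

Suppose that two such worlds have the same level and are joined by a path on levels above $D$. Then they are at distance at most $\Delta$. For their $H$-coordinates are joined within $H$, which takes fewer than $|G|$ steps. Their $s$th events are joined within $E_s$, by a path of fewer than $k$ steps. In one round of steps through the agents $1,\dots,n$, all $h$ event coordinates can advance along their paths, each staying put when it is not its agent's turn. So $nk$ steps suffice for all of them together.

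\medskip\noindent\textbf{Step 3: comparison.}
Suppose that the outcome $(w^*,(0,0))$ of $U$ is bisimilar to an outcome of $V$ at $w^*$. We have $(x,0)\sim_2(x+2,1)\sim_1(x+1,0)$. Keeping $w^*$ fixed, this gives two paths of length $2J$ from $(w^*,(0,0))$. One leads to the event $(J,0)$, with ring coordinates in $[0,J+1]$. The other leads to $(-J,0)$, with ring coordinates in $[-J,1]$.

Match both by paths in $M_L\otimes V$. The matching paths start at level $L$, the highest level, and change level by at most one per step. Hence they stay above level $D$, and the endpoint $y$ of one of them has the same level as some world $y'$ on the other. By Step 2, a path of length at most $\Delta$ leads from $y'$ to $y$.

Transfer this path back to $M_L\otimes U$, starting at the world matched with $y'$. It stays on positive levels, so it uses ring events only. By Step 1, it ends with the same event as the endpoint matched with $y$. Each step changes the ring coordinate by at most $n$. Thus, in $\mathbb Z_m$, either $J$ is within $n\Delta=J-2$ of $[-J,1]$, or $-J$ is within $J-2$ of $[0,J+1]$. Both are false, since $m=4J$.
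\end{proof}

\section{Bounded constraints}\label{s4}

We first construct a finite repertoire that may write on a fixed number of auxiliary atoms. We then store those atoms in the agents' higher-order knowledge, which removes both them and the factual change. Only this second step uses boundedness.

\subsection{Auxiliary atoms}

Auxiliary atoms lie outside $P$ and take only the values $0$ and $1$. Let $Q,Q'$ be finite sets of them. An \emph{update} $Q\to Q'$ is an action with preconditions over $P\cup Q$, in which each event also gives each $q\in Q'$ a two-valued postcondition over $P\cup Q$. The value of $q$ at $(w,e)$ is the value of this postcondition at $w$. By default, the postcondition of $q$ is $q$ itself. Atoms in $P$ are never changed, and atoms in $Q\setminus Q'$ are dropped. Outcomes and equivalence are defined as before.

The reduction axioms of \cite[Sections 3 and 5]{OD} rewrite a formula with update modalities into one without them that has the same value at every state. So a sequence of updates composes into a single update, by the usual product construction \cite[Definition 9]{DK}. In particular, a sequence leading from $\emptyset$ to $\emptyset$ composes into an action, which is pointed if all its members are.

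An update is \emph{public} if it has one event. For a public update $D$ with precondition $\delta$, obtain $\beta^D$ from $\beta$ by substituting the postconditions for the auxiliary atoms and, recursively, $K_i(\delta\to\phi^D)$ for $K_i\phi$. Where $\delta$ holds, $\beta^D$ has the value that $\beta$ has after $D$.

A class of events is \emph{full} if at every world the precondition of one of its events holds. If all classes of an update are full, the projection $(w,e)\mapsto w$ is a bounded morphism for the unchanged atoms. A sequence is \emph{quiet} if every outcome of every initial segment is bisimilar to the input state once auxiliary atoms are ignored. Updates with only full classes are quiet, and so are concatenations of quiet sequences.

The next lemma stores many auxiliary atoms in one. It splits their valuation into two additive shares, one for each of two agents. A similar skew product is used for another purpose in \cite{BS}.

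\begin{lemma}[Storage]\label{storage}
Let $R,R'$ be disjoint finite sets of auxiliary atoms, and let $q\notin R'$. There are an update $\Enc:R\cup R'\to\{q\}\cup R'$ with only full classes and a public update $\Dec$ in the opposite direction such that $\Enc;\Dec\approx\mathsf{id}$. Neither changes $R'$. The precondition of $\Dec$ and its postconditions for $R$ depend on no atom other than $q$.
\end{lemma}

\begin{proof}
Number the valuations of $R$ by $\mathbb Z_m$, giving the all-false valuation the number $0$. The designated events of $\Enc$ are the \emph{data events} $(x_1,x_2)\in\mathbb Z_m^2$. The precondition of $(x_1,x_2)$ says that the valuation of $R$ has number $x_1+x_2$. Agent $1$ observes just $x_1$, agent $2$ observes just $x_2$, and the other agents do not distinguish data events.

For $i=1,2$ and $x=0,\dots,m-1$, attach a tail of length $x+1$, with preconditions $\top$, to the $i$-class given by $x_i=x$. Set $q:=\top$ on the tails attached to $2$-classes, and $q:=\bot$ on all other events. All classes are full, since either share can be completed to any sum. For the same reason, projection is a bounded morphism from the submodel of data worlds onto the input model, for the unchanged atoms.

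The formula $\delta:=\neg q\land\hK_2q$ holds exactly at the data worlds. A world whose event is the $s$th of a tail is at distance $s$ from the nearest $\delta$-world. So at a data world, $x_i\geq x$ iff some path begins with an $i$-step and visits successively worlds at distances $1,2,\dots,x+1$ from $\delta$. This is expressed by a formula built from $\delta$ with $\hK_i$, $\Diamond$ and Boolean connectives. Let $\Dec$ have precondition $\delta$, and let it use these formulas to give $R$ the valuation numbered $x_1+x_2$. After $\Enc;\Dec$, projection is a bounded morphism for all atoms, and an outcome always exists.
\end{proof}

\subsection{A finite repertoire with auxiliary atoms}

For two-valued $\alpha,\beta$, let $\Sel(\alpha,\beta)$ be the update that drops all auxiliary atoms and has two indistinguishable events, with preconditions $\alpha\land\beta$ and $\alpha\land\neg\beta$. The first is designated. Thus it announces $\alpha$ and tests $\beta$.

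The next proof names events and their classes by bits, as in \cite{BEGS}. Lemma~\ref{storage} lets us keep all these bits in one atom.

\begin{lemma}[Recording]\label{record}
There is a finite set of updates with only full classes such that every action $U$ satisfies $U\approx W;\Sel(\alpha,\beta)$, for a sequence $W:\emptyset\to\{q\}$ from this set and two-valued formulas $\alpha,\beta$ over $P\cup\{q\}$. The lengths of $W$, $\alpha$ and $\beta$ are polynomial in $|U|$.
\end{lemma}

\begin{proof}
Let $\Coin_i(c)$ have two designated events with precondition $\top$, setting $c:=\top$ and $c:=\bot$. If $i\in N$, only agent $i$ distinguishes them. If $i=0$, nobody does. Put $\Rec_i:=\Coin_i(c);\Enc$, where $\Enc$ stores $\{q,c\}$ in $q$.

For any $i_1,\dots,i_k$ there is a public update $D_k$, with formulas of length $2^{O(k)}$, such that
\[\Rec_{i_1};\dots;\Rec_{i_k};D_k\ \approx\ \Coin_{i_1}(c_1);\dots;\Coin_{i_k}(c_k).\]
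Let $D_0$ be trivial and let $D_k$ be the composite of $\Dec$ and $D_{k-1}$, with $c$ renamed $c_k$. We have $\Rec_{i_k};\Dec\approx\Coin_{i_k}(c_k)$. This coin commutes with $D_{k-1}$, which does not mention $c_k$. The equivalence follows by induction. Each operation $\beta\mapsto\beta^{\Dec}$ multiplies lengths by at most a constant, which gives the bound.

Identify the events of $U$ with distinct bit strings of length $b=O(\log|U|+1)$. Toss $b$ coins that nobody observes, giving a string $e$. For each agent $i$, toss $b$ coins that $i$ observes, giving a string $y_i$. Let the two-valued formula $\alpha_0$ say that $e$ is an event, that $\pre(e)$ holds, and that each $y_i$ is the lexicographically least event in the $i$-class of $e$. Let $\beta_0$ say that $e$ is designated.

Coins do not affect the values of preconditions. So, ignoring auxiliary atoms, the $\alpha_0$-worlds form a copy of $M\otimes U$. Hence $U$ is equivalent to these $k=(n+1)b$ coins followed by $\Sel(\alpha_0,\beta_0)$.

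Let $W$ be the public assignment $q:=\bot$ followed by the corresponding sequences $\Rec_i$. Put $\alpha:=\pre(D_k)\land\alpha_0^{D_k}$ and $\beta:=\beta_0^{D_k}$. Since $n$ is fixed, $2^{O(k)}$ is polynomial in $|U|$.
\end{proof}

It remains to evaluate $\alpha$ and $\beta$ with fixed updates. Let
\[Q=\{q,d,z,g_1,g_2,s_1,\dots,s_n\}.\]
Call a world \emph{live} if $d$ holds there. The pair $(g_1,g_2)$ is a \emph{register}. It represents $0$, $\half$ and $1$ by $(0,0)$, $(1,0)$ and $(1,1)$.

\begin{lemma}[Evaluation]\label{eval}
There is a finite set of updates $Q\to Q$ with the following property. For each formula $\phi$ over $P\cup\{q\}$, some quiet sequence $\Ev(\phi)$ of $O(|\phi|)$ members of the set is equivalent to a public assignment that changes only the register. This assignment writes at each live world the value of $\phi$ in the submodel of live worlds, and it writes $0$ elsewhere.
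\end{lemma}

\begin{proof}
We use induction on $\phi$. An atom is handled by a public assignment, and each unary connective by appending one:
\[
\begin{array}{ll}
\text{atom } p: & (g_1,g_2):=(d\land\neg\sn p,\ d\land p\land\con p)\\
\neg: & (g_1,g_2):=(d\land\neg g_2,\ d\land\neg g_1)\\
\inc: & (g_1,g_2):=(g_1\land\neg g_2,\ g_1\land\neg g_2)\\
K_i: & (g_1,g_2):=(d\land K_i(d\to g_1),\ d\land K_i(d\to g_2)).
\end{array}
\]

For conjunction, apply Lemma~\ref{storage} to store $R=\{z,g_1,g_2\}$ in $z$, with $R'=Q\setminus R$. Let $\Push$ be $\Enc$, except that it also resets the register to $0$ and sets $d:=\bot$ on tail events. Let $\Pop$ be $\Dec$, except that the postcondition for each $g_l$ is conjoined with $g_l$. Put
\[\Ev(\phi\land\psi):=\Ev(\phi);\Push;\Ev(\psi);\Pop.\]

By induction we may replace $\Ev(\phi)$ and $\Ev(\psi)$ by their assignments. After $\Push$, the live worlds are the data worlds over the previously live worlds. They project onto these by a bounded morphism for $P\cup\{q\}$. So $\Ev(\psi)$ writes the intended value of $\psi$, and it leaves $z$ and the relations alone. Then $\Pop$ removes the tails, restores $z$, and writes the minimum of the two values.

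Every proper initial segment is a concatenation of quiet sequences, and the whole sequence is equivalent to an assignment. So it is quiet.
\end{proof}

\begin{proposition}\label{aux}
There is a finite set of updates such that every action $U$ is equivalent to a sequence $V_1;\dots;V_h$ of its members, where $h$ is polynomial in $|U|$ and $V_1;\dots;V_{h-1}$ is quiet.
\end{proposition}

\begin{proof}
Take $W,\alpha,\beta$ from Lemma~\ref{record}. Let $\mathsf{Start}:\{q\}\to Q$ publicly make $d$ true and the other new atoms false. The required sequence is
\[W;\mathsf{Start};\Ev(\alpha);(s_1:=g_1);\Ev(\beta);\Sel(s_1,g_1).\qedhere\]
\end{proof}

\subsection{Eliminating factual change}

Call a state \emph{$r$-shallow} if all worlds in its connected component have depth at most $r$. Depth refers only to $P$, so quiet sequences preserve shallowness. A shallow model has no deep worlds, but an action can create some. We use them in place of the atom $q$.

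\begin{lemma}[Hiding]\label{hide}
Let $r\geq1$ and let $R$ be a finite set of auxiliary atoms. There are updates $\Hide:R\to\emptyset$ and $\Show:\emptyset\to R$, the latter public, such that $\Hide;\Show$ is equivalent to $\mathsf{id}$ at all $r$-shallow states. The outcomes of $\Hide$ at such states are $(nr+2)$-shallow.
\end{lemma}

\begin{proof}
Take $\Enc:R\to\{q\}$ and $\Dec$ from Lemma~\ref{storage}. The value that $\Enc$ gives to $q$ is constant on each $1$-class of events. Put $L=nr$, and let $i_s$ be the agent congruent to $s$ modulo $n$.

To obtain $\Hide$, drop the postconditions of $\Enc$. For every $1$-class $Y$ on which $q$ was made true, and every valuation $u$ of $P$, add a \emph{corridor}. It consists of new undesignated events $h_1,\dots,h_{L+1}$ with precondition $\chi_u$. Put $h_1$ into $Y$, and link $h_{s-1}\sim_{i_s}h_s$ for $2\leq s\leq L+1$. Their other classes are singletons.

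Let $M$ be a model all of whose worlds have depth at most $r$. We claim that in $M\otimes\Hide$ the formula
\[\varepsilon:=\bigvee_u K_{i_L}K_{i_{L-1}}\cdots K_{i_1}\Box\chi_u\]
holds exactly at the worlds whose event is the last of a corridor. The formula fails at a world iff a different valuation can be reached by steps for $i_L,\dots,i_1$ followed by one arbitrary step. The first $L$ of these steps form $r$ rounds, each containing every agent.

From $(w,h_{L+1})$ the first step cannot change the event, because $i_L\neq i_{L+1}$. Then $L$ steps remain, whereas leaving the corridor takes $L+1$. So $\varepsilon$ holds there.

For any other world over $w$, choose a shortest path $w=v_0,\dots,v_\ell$ in $M$ to a different valuation. We have $\ell\leq r$. If the event belongs to $\Enc$, this path lifts because the classes of $\Enc$ are full, and we follow it at one step per round.

If the event is $h_s$ with $s\leq L$, move the first coordinate to $v_{\ell-1}$ during the first $r-1$ rounds. Its valuation does not change on the way. Meanwhile keep the event fixed for $L-s$ steps, and then descend the corridor with the steps for $i_s,\dots,i_2$. With the step for $i_1=1$, pass to an event of $\Enc$ in $Y$ whose precondition holds at $v_{\ell-1}$. By fullness, the final step can reach a world over $v_\ell$. This proves the claim. It also shows that all depths are at most $L+2$.

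Consequently $\kappa:=\Diamond^L\varepsilon$ holds exactly at the corridor worlds. At any other world, $\hK_1\kappa$ holds iff $\Enc$ would have made $q$ true. So the public update with precondition $\neg\kappa$ and postcondition $q:=\hK_1\kappa$ turns $M\otimes\Hide$ into a copy of $M\otimes\Enc$. Let $\Show$ be this update followed by $\Dec$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, (1) implies (2)]
Let $r\geq1$ be a bound for $\gamma$. A connected $\gamma$-model either is $r$-shallow or has a constant valuation.

Given $U$, take $V_1;\dots;V_h$ from Proposition~\ref{aux}. From an $r$-shallow state, all its intermediate outcomes are $r$-shallow. We may therefore insert $\Hide;\Show$, for the appropriate auxiliary atoms, between any two consecutive updates. Regrouping gives
\[(V_1;\Hide);\ (\Show;V_2;\Hide);\ \dots;\ (\Show;V_{h-1};\Hide);\ (\Show;V_h).\]
Each bracket leads from $\emptyset$ to $\emptyset$, so it is an action over $P$ without postconditions. The brackets come from a finite set that does not depend on $U$. This settles the shallow case.

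For constant models put $\sigma:=\bigvee_u\Box^{nr+2}\chi_u$. This formula holds everywhere in a constant model. It holds nowhere in the components to which the brackets are applied in the shallow case. In each bracket, weaken the precondition of one designated event by the disjunct $\sigma$. The shallow case is unaffected. At a constant model every bracket now has an outcome, and all outcomes of all actions are bisimilar to the input.

Finally, whether $U$ has an outcome at a constant model depends only on its valuation. Let $Z$ be the set of valuations for which it does. Prefix the sequence with the public announcement of $\neg\sigma\lor\bigvee_{u\in Z}\chi_u$. There are only finitely many such announcements.
\end{proof}

\subsection{Pointed actions}

So far we needed several designated events, because the shares depend on the auxiliary atoms at the actual world. We avoid this by keeping the actual world out of the computation.

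\begin{proof}[Proof of Theorem~\ref{main}, (1) implies (3)]
Call a state \emph{clean} if all auxiliary atoms are false at its distinguished world. In every coin, designate only $c:=\bot$. In $\Enc$, and hence in $\Push$ and $\Hide$, designate only $(0,0)$. At a clean state each of these updates has exactly one outcome, which is clean. The assignments of Lemma~\ref{eval} also preserve cleanness, since they write $0$ where $d$ is false. So the proofs of Lemmas~\ref{storage}, \ref{eval} and~\ref{hide} apply unchanged at clean states, and all intermediate outcomes are clean.

Let $U$ be pointed. In the proof of Lemma~\ref{record}, name its designated event $0\cdots0$. This event is the least of each of its classes, so it corresponds to all coins being false. We obtain a sequence $W$ of pointed updates and a two-valued $\alpha$ such that $U$ is equivalent to executing $W$, announcing $\alpha$ and dropping $q$.

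The value of $\alpha$ at a world is determined by the values of the atoms and of the subformulas $K_i\phi$ of $\alpha$. So $\neg\alpha$ is equivalent to a finite disjunction of formulas
\[\pi\land\lambda_1\land\dots\land\lambda_n.\]
Here $\pi$ describes a valuation of $P\cup\{q\}$, and $\lambda_i$ is a two-valued formula that fixes the values of the subformulas beginning with $K_i$. Each $\lambda_i$ is constant on $i$-classes.

After $W$, duplicate every world by means of two indistinguishable events with precondition $\top$. One sets $d:=\top$, and the designated one sets $d:=\bot$. Both make the other new atoms false. Now treat the disjuncts one after another. For each, execute $\Ev(\lambda_i);(s_i:=g_1)$ for $i=1,\dots,n$, and then announce
\[d\lor\neg(\pi\land\hK_1s_1\land\dots\land\hK_ns_n).\]
The live copy stays intact throughout. At the non-live copy of a world, $\hK_is_i$ holds iff $\lambda_i$ held at that world. So the announcement removes exactly the non-live copies of the worlds that satisfy the disjunct. At the end, announce $\neg d$ and drop the auxiliary atoms. What remains is the restriction to $\alpha$, as required.

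Only finitely many distinct updates occur, and all are pointed. Removing a world while its indistinguishable live copy remains does not affect bisimilarity over $P$. So the sequence without its last update is quiet, and its outcomes are clean. We can now insert $\Hide;\Show$, regroup, and treat constant models exactly as in the previous proof.
\end{proof}

This completes the proof of Theorem~\ref{main}. The disjunction may be exponentially long, and we claim no polynomial bound for pointed actions.

\section{Contradiction and economy}\label{s5}

In AMLFI1, the formula $[U]\alpha$ for pointed $U$ has the value of $\alpha$ at the outcome of $U$, or value $1$ if there is no outcome. A strong equivalence $\alpha\equiv\beta$ holds iff its two sides have the same value \cite{OD}. The dichotomy tells us when the infinite signature can be replaced by a finite one.

\begin{corollary}
A formula $\gamma$ is bounded iff there is a finite set of pointed actions such that every pointed action $U$ has a sequence $V_1,\dots,V_h$ from this set for which
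\[[U]\alpha\equiv[V_1]\cdots[V_h]\alpha\]
holds throughout all $\gamma$-models, for all $\alpha$.
\end{corollary}

\begin{proof}
If $\gamma$ is bounded, use Theorem~\ref{main}(3). Otherwise apply Theorem~\ref{negative} to any proposed finite set. At the state it provides, take $\alpha=\bot$ if the sequence has no outcome. If it has one, the two outcomes are finite and not bisimilar. The Hennessy--Milner argument, with the $\chi_u$ as atomic formulas, then gives a two-valued $\alpha$ that separates them.
\end{proof}

Call a model \emph{classical} if no atom takes the value $\half$. Actions preserve classical models, and on them $\inc\alpha$ is always false. By conjoining $\bigwedge_p\con p$ to the constraint, we see that Theorem~\ref{main} also holds for classical action model logic.

Given a classical model $M$, obtain $M^\bullet$ by adding to each $1$-class one new world at which all atoms have value $\half$. The other agents distinguish each new world from all other worlds.

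\begin{corollary}\label{economy}
Let $P$ be finite and non-empty and let $n\geq2$.
\begin{enumerate}
\item For every $k$, some pointed action is not equivalent on finite classical models to any sequence of actions with at most $k$ events each.
\item There is a finite set of actions with the following property. Every action $U$ has a sequence $V$ of polynomially many members of the set such that, for all classical states $(M,w)$, the outcomes of $V$ at $(M^\bullet,w)$ and of $U$ at $(M,w)$ are the same up to bisimilarity.
\end{enumerate}
\end{corollary}

\begin{proof}
The first item is Theorem~\ref{negative} for $\bigwedge_p\con p$. For the second, fix $p\in P$. Every $M^\bullet$ satisfies the bounded constraint of Example~\ref{ex}, and announcing $\con p$ turns it into $M$. This announcement followed by $U$ composes into an action of size $O(|U|)$. Apply Theorem~\ref{main}(2) to that action.
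\end{proof}

\begin{example}
Cath knows whether she holds clubs, and Anne, agent $1$, does not. If $M$ is this two-world model, then $M^\bullet$ is the three-world S5 model for Anne and Cath in \cite[Section 6.2]{OD}. There the extra world lets Anne hear $p_c$ and then $\neg p_c$ without running out of possibilities. Corollary~\ref{economy} shows that the same addition, made to any classical model, lets one fixed repertoire perform every classical action. The actual world is consistent throughout, and at the end no contradictory world is reachable.
\end{example}

Contradictions are not the only source of boundedness. The classical constraint $\hK_1p\land\hK_1\sn p$ is bounded too. What the third value provides is a valuation that no classical model uses. It can be added to every such model and removed again by one announcement, without enlarging the vocabulary.

\section{Conclusion}

For multi-agent S5 over finitely many atoms, we characterized the constraints under which finitely many actions without factual change generate all actions, and showed that the characterization is decidable. The only obstacle is mutual knowledge of the facts, of arbitrarily high order, that falls short of common knowledge.

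The actions in our repertoires are built for the proof, and we do not know whether familiar kinds of announcement could replace them. We also leave open the corresponding question for the KB4 models of \cite{OD}, and the variant in which the constraint must be maintained at every intermediate step.

\end{document}
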